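# The Optimal Trade-off between Geo-Privacy and Accuracy in Byzantine-Resilient Vector Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resilient vector consensus keeps an aggregate inside the convex hull of the normal agents' vectors, however different those vectors are. When agents add noise for privacy, this guarantee covers only the noisy messages. We determine how close one can get to the hull of the true vectors. Let $n$ agents, up to $f$ of them Byzantine, hold arbitrary vectors in $\mathbb R^d$ under $\rho$-concentrated geo-privacy. If $n\ge C(d+1)f$ for an absolute constant $C$, the optimal expected distance is $(\sqrt{d/n}+f/n)/\sqrt\rho$, up to a factor $O(\log n)$. The lower bound holds for all interactive protocols with public messages, even when the vectors are identical. Unbounded heterogeneity therefore costs at most a logarithm. Three Gaussian messages per agent attain the upper bound. For $f\le d$, two messages and a polynomial-time rule are optimal up to a constant. With Gaussian messages, an additional factor $\sqrt{\log d}$ on $f/n$ is unavoidable. The upper bounds extend to every dimension with one additive heterogeneity term.

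## 1 INTRODUCTION

Agents in distributed machine learning (DML) hold different data, want to keep them private, and cannot all be trusted. Liu *et al.* [1] address these requirements by adding Gaussian noise, measuring privacy by concentrated geo-privacy (CGP) [3], and aggregating by resilient vector consensus (RVC). The appeal of RVC is that its output is a convex combination of normal agents' messages, without any bound on heterogeneity.

Those messages, however, are noisy. A point in their convex hull can be far from every combination of the true vectors, and adding agents only enlarges this hull. The basic question behind [1] is therefore unanswered: for a given privacy budget, how close can the output be to the convex hull of the *true* normal vectors?

There are two obstacles. First, a rule that tolerates unbounded heterogeneity may have to suppress about $df$ agents. It selects them from noisy data, so its weights are correlated with the noise. Second, treating the noise as additional heterogeneity yields a bias bound of $\sqrt{f/n}$ times the noise level, rather than $f/n$ times that level. For identical vectors, one can improve this bound by checking the messages against the known noise distribution. For arbitrary vectors, there is no known distribution to check against.

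### 1.1 Related Work

In **resilient vector consensus** without noise, a point of the normal hull can be found exactly when $n>(d+1)f$ [4, 5], for example through centerpoints [6]. Polynomial-time algorithms lose a constant [8] or logarithmic [9] factor in resilience. Relaxed validity conditions for smaller $n$ are studied in [7, 10]. These guarantees refer to the transmitted vectors.

In **privacy-preserving RVC**, the closest works are [1] and [2]. The latter bounds the deviation of the consensus value from its expectation, and the change of the hull when some coordinates are perturbed. Neither proves a lower bound over protocols. Finding a point of a convex hull privately has also been studied with a trusted curator [16], which is unavailable here.

In **private Byzantine-resilient DML** [11–13], the target is the normal agents' mean. The spectral filter of [12], applied to Gaussian messages, has error of order $\sqrt{(d+f)/(n\rho)}+\tau_1\sqrt{f/n}$, where $\tau_1^2$ is the largest variance of the normal vectors. This bound diverges with heterogeneity.

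In **robust statistics**, a common Gaussian mean can be estimated at rate $\sqrt{d/n}+f/n$ [17], and nearly so in polynomial time [18]. Manipulation of locally private protocols is studied in [14, 15]. To our knowledge, no earlier bound on the distance to the true hull is uniform over heterogeneous vectors and approaches this rate.

Our proofs borrow several ideas. Capping leverage scores by reweighting comes from [20], and the related radial isotropic position is applied to centerpoints in [8]. Volume potentials for outlier removal appear in [21]. Our cleaning step follows [18, 19], and averaging fresh messages is a form of sample splitting.

### 1.2 Main Contributions

- We give a three-message protocol with error $O(\log n)\,(\sqrt{d/n}+f/n)/\sqrt\rho$ for arbitrary vectors when $n\ge C(d+1)f$ (Theorem 2). This is the resilience condition of [1] up to a constant. The main new step certifies a choice of weights by the weight that an outlier-removal process would remove *later*.
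- We give a polynomial-time protocol with error $O(\sqrt{(d+f)/(n\rho)})$ under the same type of condition (Theorem 1). It is optimal for $f\le d$.
- We prove the lower bound $\Omega((\sqrt{d/n}+f/n)/\sqrt\rho)$ for all interactive CGP protocols (Theorem 3). A stronger bound for Gaussian messages (Theorem 4) determines their error up to constants over a wide parameter range.

Section 2 states the model and the algorithm, Section 3 contains the results and proofs, and Section 4 concludes.

**Basic Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $\|Y\|_{L^2}=(\mathbb EY^2)^{1/2}$. For a weight vector $w$, we set $W=\operatorname{diag}(w)$. The matrix $M_S$ is $M$ with the rows outside $S$ set to zero. Finally,
$$\|M\|_{(f)}=\max_{|S|\le f}\|M_S\|,\qquad T(z)=\max_{|S|\le f}\sum_{i\in S}z_i .$$
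The function $T$ is nonnegative and subadditive.

**Definition 1** ($\rho$-CGP [3]). A randomized map $\mathcal M$ is $\rho$-CGP if the Rényi divergences satisfy $D_\alpha(\mathcal M(x)\|\mathcal M(x'))\le\alpha\rho\|x-x'\|^2$ for all $x,x'$ and all $\alpha>1$.

## 2 PROBLEM FORMULATION

### 2.1 Network Model

A receiver hears from $n$ agents in synchronous rounds. It may be a server, or an agent listening to its in-neighbors. The Byzantine set $\mathcal F$ has at most $f$ members, where $1\le f<n$. Every agent in the normal set $\overline{\mathcal V}$ holds a state $x_i\in\mathbb R^d$, such as a model or a gradient.

**Assumption 1** (Byzantine agents). The set $\mathcal F$ is fixed before execution. Its members know all states and all messages up to and including the current round. They cannot predict future noise.

**Assumption 2** (Public messages). An eavesdropper sees every message, and the output $s$ is computed from the messages alone.

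A protocol is $\rho$-CGP if, for every agent $i$ and every behavior of the other parties, the transcript is a $\rho$-CGP function of $x_i$.

### 2.2 Accuracy Criterion and Algorithm Design

The error of a protocol is $\mathbb E\operatorname{dist}(s,\operatorname{conv}\{x_i:i\in\overline{\mathcal V}\})$. Our upper bounds hold for the smaller target
$$\mathcal C=\Big\{\sum_{i\in\overline{\mathcal V}}\alpha_ix_i:\ \sum_i\alpha_i=1,\ \ 0\le\alpha_i\le 4/n\Big\},$$
in which no small group dominates.

Let $\bar x$ be the mean normal state, and let $\tau_j^2$ be the $j$th largest eigenvalue of $\frac1n\sum_{i\in\overline{\mathcal V}}(x_i-\bar x)(x_i-\bar x)^\top$. Set $\tau_j=0$ for $j>d$. The algorithm does not need these values.

> **Algorithm 1** (Private hull aggregation)
>
> **Input:** $r_0=2$ for the fast rule or $r_0=3$ for the refined rule, and $\sigma^2=r_0/(2\rho)$.
>
> **Transmission phase:** In round $r\le r_0$, each normal agent sends $y_i(r)=x_i+\eta_i(r)$ with fresh noise $\eta_i(r)\sim N(0,\sigma^2I_d)$. Missing messages are read as zero.
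>
> **Weighting phase:** Compute $w\in(0,1]^n$ from the first $r_0-1$ rounds.
>
> **Aggregation phase:** Output $s=\sum_iw_i\hat y_i(r_0)/\sum_iw_i$, where $\hat y_i(r_0)$ are the cleaned messages.

Under two states $x,x'$, an agent's $r_0$ messages have Rényi divergence $r_0\alpha\|x-x'\|^2/(2\sigma^2)$. Everything else is post-processing, so Algorithm 1 is $\rho$-CGP.

### 2.3 Cleaning and Weighting Rules

Put $R=\max_i\|y_i(1)\|+\sigma(\sqrt n+\sqrt d)$. Let $A$ and $\Delta_r$ be the $n\times(d+1)$ matrices with rows $(y_i(1),R)$ and $(y_i(r)-y_i(1),0)$, respectively.

**Cleaning.** For $r\ge2$, choose $c$ with $\sum_i(1-c_i)\le f$ as follows.

- The fast rule minimizes $\|\operatorname{diag}(c)\Delta_r\|$ over $c\in[0,1]^n$, to additive accuracy $\sigma$. This is a convex program.
- The refined rule minimizes $\|\operatorname{diag}(c)\Delta_r\|_{(f)}$ over $c\in\{0,1\}^n$.

The rows of $A_r=A+\operatorname{diag}(c)\Delta_r$ define $(\hat y_i(r),R)$.

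**Base weights.** The parameters are $\ell>0$ and an integer $k\ge1$. Let $g(u)=\max\{0,1-1/u\}$, with $g(0)=0$. For a threshold $\nu$, apply $g$ to eigenvalues to define
$$H=g(WAA^\top W/\nu^2),\qquad h_i=H_{ii}.$$
For $\nu=\sigma,2\sigma,4\sigma,\dots$, start at $w=\mathbf 1$ and repeat the simultaneous update
$$w_i\leftarrow w_i\exp\!\big(-[h_i-\ell(1-w_i)]/9\big)$$
until $|h_i-\ell(1-w_i)|\le\ell/8$ for all $i$. Accept the first threshold whose final weights give $\operatorname{tr}H\le3k$, and call these weights $w^0$. The fast rule uses $w=w^0$.

**Refined weights.** A *chain* is a sequence $w^0,w^1,\dots,w^m$. Step $t$ chooses any $v\in\mathbb R^{d+1}$ and performs two operations.

1. *Cut.* Halve the weights at the $f$ largest positive entries of $W_{t-1}Av$, or at all positive entries if there are fewer. Break ties by index. Let $\gamma_t\in\mathbb R^n$ be the weight removed.
2. *Restore.* While more than $n/8$ weights are below their base values, double all such weights.

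Let $p_t$ count the doubling passes in the first $t$ steps. For $t<m$, let $\Gamma_t$ be the matrix with rows $2^{p_t-p_{j-1}}\gamma_j^\top$ for $t<j\le m$.

Collect all $w^t$ with $t<m$, over all chains, in a set $\mathcal W$. Collect the corresponding $\Gamma_t$ in a set $\mathcal T$. Both sets are finite and depend only on round 1. Write $\Gamma\le w$ if the column sums of $\Gamma$ are at most $w$ entrywise. The refined rule chooses $w\in\mathcal W$ minimizing the score
$$J(w)=\max_{\|v\|\le1}\Big\{T(WAv)-\tfrac1{16}\max_{\Gamma\in\mathcal T,\ \Gamma\le w}\|\Gamma A_2v\|-\tfrac1{16}\|WAv\|\Big\}.$$
The first term measures how strongly $f$ agents can pull in direction $v$. The other two estimate from below how widely the weighted states are spread in that direction.

## 3 MAIN RESULTS

For the analysis, define $x_i=y_i(1)$ for Byzantine agents. Let $X$ have rows $(x_i,R)$, and put $\bar x_w=\sum_iw_ix_i/\sum_iw_i$. Let $Z_r$ have rows $(\eta_i(r),0)$ at normal agents and zero rows elsewhere. Then
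$$A=X+Z_1,\qquad A_r=X+Z_r+E_r, \tag{1}$$
where row $i$ of $E_r$ is row $i$ of $\Delta_r$ multiplied by $c_i-1$ if $i$ is normal, and by $c_i$ otherwise. A singular value decomposition of the centered normal states gives
$$X_{\overline{\mathcal V}}=L+U,\qquad \operatorname{rank}L\le k,\qquad \|U\|=\sqrt n\,\tau_k, \tag{2}$$
with $L$ and $U$ zero on Byzantine rows.

We begin with three lemmas.

**Lemma 1** (Gaussian maxima). *Consider at most $N$ matrices $\Gamma$, fixed before round $r$, each with at most $m$ rows and $\|\Gamma\|\le1$. Then*
$$\big\|\max_\Gamma\|\Gamma Z_r\|\big\|_{L^2}\lesssim\sigma(\sqrt m+\sqrt d+\sqrt{\log N}).$$

*Proof.* Project the noise onto the row space of $\Gamma$ restricted to its normal columns. This bounds $\|\Gamma Z_r\|/\sigma$ by the norm of a standard Gaussian matrix of size at most $m\times d$. That norm exceeds $\sqrt m+\sqrt d+u$ with probability at most $e^{-u^2/2}$ [22]. Take a union bound and integrate. ∎

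In particular,
$$\big\|\|Z_r\|\big\|_{L^2}\lesssim\sigma(\sqrt n+\sqrt d),\qquad \big\|\|Z_r\|_{(f)}\big\|_{L^2}\lesssim\sigma\big(\sqrt d+\sqrt{f\log(en/f)}\big). \tag{3}$$
Hence $\kappa=2+\|Z_1\|/R$ satisfies $\|\kappa\|_{L^2}\lesssim1$.

**Lemma 2** (Balanced weights). *Suppose that $w\in[0,1]^n$, $\sum_{i\in\overline{\mathcal V}}w_i\ge n/2$, $\Lambda\ge0$, and*
$$T(WXv)\le\tfrac18\|WXv\|_1+\Lambda\|v\|\quad\text{for all }v. \tag{4}$$
*Then $\operatorname{dist}(\bar x_w,\mathcal C)\le4\kappa\Lambda/n$.*

*Proof.* Let the distance be $\delta>0$. Choose a unit vector $u$ with $\langle u,x-\bar x_w\rangle\le-\delta$ for all $x\in\mathcal C$. Set $v=(u,-\langle u,\bar x_w\rangle/R)$ and $z=WXv$. Then $z_i=w_i\langle u,x_i-\bar x_w\rangle$ and $\sum_iz_i=0$. Also $\|v\|\le\kappa$, because $\|\bar x_w\|\le R+\|Z_1\|$.

Give normal agent $i$ weight $2w_i$ if $z_i>0$, and weight $w_i$ otherwise. After normalization these weights are at most $4/n$, so they define a point of $\mathcal C$. Consequently,
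$$\sum_{i\in\overline{\mathcal V}}z_i^++\frac{\delta n}2\le-\sum_{i\in\overline{\mathcal V}}z_i=\sum_{i\in\mathcal F}z_i\le T(z).$$
It follows that $\|z\|_1=2\sum_iz_i^+\le4T(z)$. Now (4) gives $T(z)\le2\kappa\Lambda$, and the display gives the claim. ∎

**Lemma 3** (Base weights). *Let $\ell\le1/(9f)$ and $1\le k\le\ell n/24$. The base weights are found with a number of eigendecompositions polynomial in $n$, $1/\ell$ and $\log(R/\sigma)$. They satisfy*
$$w^0\in(0,1]^n,\quad h_i\le\tfrac98\ell,\quad\sum_iw_i^0\ge\tfrac34n,\quad \nu\le\sigma+3(\sqrt n\,\tau_k+\|Z_1\|).$$

*Proof.* Put $t_i=\log w_i$, $K=WAA^\top W/\nu^2$ and $\psi(u)=\int_0^ug(a)\,da/a$. The nonnegative function
$$\Theta(t)=\tfrac12\operatorname{tr}\psi(K)+\ell\sum_i(e^{t_i}-t_i-1)$$
has partial derivatives $h_i-\ell(1-w_i)$. The update is therefore gradient descent with step $1/9$. It preserves $t\le0$, since the new value of $t_i$ is at most $(1-\ell/9)t_i$.

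To check smoothness, let $K'=K(I+K)^{-1}$. Its derivative in a direction $a\in\mathbb R^n$ is $(I-K')\operatorname{diag}(a)K'$ plus the transpose, which has Frobenius norm at most $2\|a\|$. The matrix $H$ is a $4$-Lipschitz scalar function of $K'$. Such functions keep their Lipschitz constant on symmetric matrices in Frobenius norm [23]. Thus $\nabla\Theta$ is $9$-Lipschitz on $\{t\le0\}$.

Each update consequently lowers $\Theta$ by at least $(\ell/8)^2/18$, and $\Theta(0)\le\frac n2\log(1+2nR^2/\sigma^2)$. Every threshold $\nu\ge\|A\|$ is accepted. This proves the running time.

The stopping condition gives $h_i\le9\ell/8$. At acceptance it also gives $\sum_i(1-w_i)\le3k/\ell+n/8\le n/4$.

It remains to bound $\nu$. By a singular value decomposition, $H=WAPA^\top W$ for some $P\succeq0$ with $\operatorname{tr}P\le\operatorname{tr}H/\nu^2$. The matrix $W(L+U+Z_1)P^{1/2}$ has spectral norm at most $1$ and squared Frobenius norm $\sum_{i\in\overline{\mathcal V}}h_i$. Splitting it along the column space of $WL$ gives
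$$\sum_{i\in\overline{\mathcal V}}h_i\le k+\|U+Z_1\|^2\operatorname{tr}H/\nu^2 .$$
Byzantine agents contribute at most $1/8$ to $\operatorname{tr}H$. Hence $\nu^2\ge2\|U+Z_1\|^2$ forces $\operatorname{tr}H\le2k+1/4$, and the threshold is accepted. ∎

### 3.1 Accuracy Analysis of the Fast Rule

**Theorem 1** (Polynomial time). *Let $n\ge216f$, $\ell=1/(9f)$ and $k=\lfloor n/(216f)\rfloor$. Against every Byzantine behavior, the fast rule satisfies*
$$\mathbb E\operatorname{dist}(s,\mathcal C)\lesssim\sqrt{\frac{d+f}{n\rho}}+\tau_k\sqrt{\frac fn}.$$
*If $n\ge216(d+1)f$, the second term vanishes for all states.*

*Proof.* Since $H\succeq0$, we have $|H_{ij}|\le\sqrt{h_ih_j}\le1/(8f)$. Thus $T(Hz)\le\|z\|_1/8$ for every $z$.

Multiplication by $I-H$ changes each nonzero singular value $a$ of $WA$ to $\min\{a,\nu^2/a\}\le\nu$. Therefore $\|(I-H)WX\|\le\nu+\|Z_1\|$. Splitting $WXv=HWXv+(I-H)WXv$ proves (4) with $\Lambda=\sqrt f(\nu+\|Z_1\|)$. Lemmas 2 and 3, together with (3) and the Cauchy–Schwarz inequality, give the claimed bound for $\bar x_w$.

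By (1),
$$\|s-\bar x_w\|\le\frac2n\big(\|Z_2^\top w\|+\|E_2^\top w\|\big).$$
The weights are fixed before round 2, so $\mathbb E\|Z_2^\top w\|\le\sigma\sqrt{nd}$. The indicator of $\overline{\mathcal V}$ is feasible in the cleaning step, so $\|\operatorname{diag}(c)\Delta_2\|\le\|Z_2-Z_1\|+\sigma$. Using $\sum_i(1-c_i)^2\le f$ and $|\mathcal F|\le f$, we obtain
$$\|E_2^\top w\|\le\sqrt f\,(2\|Z_2-Z_1\|+\sigma).$$
Another application of (3) finishes the proof. ∎

### 3.2 Accuracy Analysis of the Refined Rule

**Theorem 2** (Near-optimal accuracy). *Let $n\ge10^6f$, and set*
$$\ell=10^{-4}/f,\qquad k=\min\{d+1,\lfloor10^{-6}n/f\rfloor\},\qquad m=\lceil10^5k\log n\rceil .$$
*Against every Byzantine behavior, the refined rule satisfies*
$$\mathbb E\operatorname{dist}(s,\mathcal C)\lesssim\frac1{\sqrt\rho}\left[\sqrt{\frac dn}\Big(1+\sqrt{\frac{kf}n}\,\log n\Big)+\frac fn\sqrt{\log\frac nf}\,\right]+\tau_k\sqrt{\frac fn}.$$
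*If $n\ge10^6(d+1)f$, the last term vanishes for all states.*

*Proof.* **Step 1: Properties of chains.** Write $w_i^t=2^{-e_i}w_i^0$ with integers $e_i\ge0$. A cut raises $\sum_ie_i$ by at most $f$, and a doubling pass lowers it by more than $n/8$. Thus
$$\sum_ie_i\le fm,\qquad p_m\le8fm/n. \tag{5}$$
Every $w\in\mathcal W$ has normal weight at least $3n/4-n/8-f\ge n/2$.

Iterating $w^{t-1}\ge\gamma_t+2^{p_{t-1}-p_t}w^t$ gives
$$\Gamma_t\le w^t,\qquad w^t\ge2^{p_t-p_m}w^m. \tag{6}$$
Both $\Gamma_t$ and $\Gamma_t'=\Gamma_tW_0^{-1}$ are nonnegative, with column sums at most $1$ and row sums at most $f$. Their spectral norms are therefore at most $\sqrt f$.

Given the current weights, a cut is determined by the signs of $N=n+\binom n2$ linear forms in $v$. These have at most $\sum_{j\le d+1}2^j\binom Nj\le n^{3(d+1)}$ sign patterns. Hence $\log|\mathcal T|\lesssim md\log n$.

**Step 2: A small score suffices.** Define
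$$\zeta=\sqrt f\|Z_1\|_{(f)},\qquad \xi=\max_{\Gamma\in\mathcal T}\|\Gamma(A_2-X)\|,\qquad q=\sqrt2\,\nu+\|Z_1\| .$$
For a unit vector $v$ and $\Gamma\le w$, we have
$$T(WXv)\le T(WAv)+\zeta,\qquad \|\Gamma A_2v\|\le\|WXv\|_1+\xi,\qquad \|WAv\|\le\|WXv\|_1+q .$$
Therefore (4) holds with
$$\Lambda=J(w)+\zeta+\xi+q. \tag{7}$$

**Step 3: A potential.** Let $\Pi$ project onto the eigenvectors of the accepted $H$ with eigenvalue at least $1/2$. Since $\Pi\preceq2H$, we have $\operatorname{rank}\Pi\le6k$ and $\Pi_{ii}\le9\ell/4$. Put $B=\Pi W_0A$ and $Q=W_0X-B$. Then $\|W_0A-B\|\le q$ and $\|Q\|\le q$.

Set $\mu=q^2$ if $k=d+1$, and $\mu=(n\tau_k+\sqrt f\,q)^2/k$ otherwise. For any chain, put $D=W_mW_0^{-1}$ and $\Gamma_m=0$, and define
$$N_t=X^\top\Gamma_t^\top\Gamma_tX+4^{p_t-p_m}B^\top D^2B,\qquad\Psi(N)=\log\det(I+N/\mu).$$
We claim that
$$\text{the eigenvalues of }N_t\text{ after the }7k\text{ largest sum to at most }k\mu. \tag{8}$$
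This is trivial if $k=d+1$. Otherwise, (2) gives
$$\Gamma_tX=\Gamma_tL+\Gamma_t'B_{\mathcal F}+(\Gamma_tU+\Gamma_t'Q_{\mathcal F}).$$
All columns of $\Gamma_t$ and $\Gamma_t'$ have norm at most $1$. The bracket thus has Frobenius norm at most $\sqrt n\|U\|+\sqrt f\,q=\sqrt{k\mu}$. The rows of the other two terms, and those of $DB$, lie in the sum of the row spaces of $L$ and $B$. This space has dimension at most $7k$, and the trace of $N_t$ on its orthogonal complement is at most $k\mu$. This proves (8).

We next show that
$$\Psi(N_0)-\Psi(N_m)\le3.2\,\ell fm+8k\log n. \tag{9}$$
By the Cauchy–Binet formula, $a\mapsto\Psi(B^\top\operatorname{diag}(e^a)B)$ is the logarithm of a nonnegative combination of exponentials of linear functions, so it is convex. Its partial derivatives at zero are at most $\Pi_{ii}$. Using (5),
$$\Psi(N_m)\ge\Psi(B^\top B)-\tfrac94\ell fm\log4 .$$

Now let $s_1\ge s_2\ge\cdots$ be the singular values of $\Gamma_0X(\mu I+B^\top B)^{-1/2}$. Since $\Gamma_0X=\Gamma_0'(B+Q)$, we have
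$$s_1\le\sqrt f(1+q/\sqrt\mu)\le2\sqrt f+\sqrt k,$$
so $1+s_1^2\le n$. By (8), $\sum_{j>7k}s_j^2\le k$. Hence
$$\Psi(N_0)\le\Psi(B^\top B)+\sum_j\log(1+s_j^2)\le\Psi(B^\top B)+8k\log n,$$
and (9) follows.

**Step 4: Some candidate has a small score.** We claim that
$$\min_{w\in\mathcal W}J(w)\le\zeta+\xi+q+\sqrt\mu. \tag{10}$$
Suppose otherwise. Build a chain by choosing, at step $t$, a unit vector $v_t$ that attains $J(w^{t-1})$. Put $g_t=X^\top\gamma_t$. By the definition of a cut,
$$T(W_{t-1}Av_t)=2\gamma_t^\top Av_t\le2g_t^\top v_t+\zeta .$$

The score involves a maximum over every admissible matrix in $\mathcal T$. By (6), this includes $\Gamma_{t-1}$, which consists of the current and *future* cuts of this very chain. Also by (6),
$$\|W_{t-1}Av_t\|\ge2^{p_{t-1}-p_m}\|DBv_t\|-q .$$
The assumed failure of (10) therefore gives
$$2g_t^\top v_t\ge\tfrac1{16}\big(\sqrt\mu+\|\Gamma_{t-1}Xv_t\|+2^{p_{t-1}-p_m}\|DBv_t\|\big)\ge\tfrac1{16}\sqrt{v_t^\top(\mu I+N_{t-1})v_t}.$$
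By the Cauchy–Schwarz inequality, $g_t^\top(\mu I+N_{t-1})^{-1}g_t\ge2^{-10}$.

The definitions give $N_{t-1}=g_tg_t^\top+4^{p_{t-1}-p_t}N_t$. By the matrix determinant lemma, removing $g_tg_t^\top$ lowers $\Psi$ by at least $2^{-10}$. Moreover, $\log\frac{1+a}{1+a/4}\le\min\{\log4,a\}$ for $a\ge0$. By (8), each division of $N_t$ by four thus lowers $\Psi$ by at most $7k\log4+k\le11k$. Consequently,
$$\Psi(N_{t-1})\ge\Psi(N_t)+2^{-10}-11k(p_t-p_{t-1}).$$
Summing over $t$ and applying (5) and (9), we obtain
$$2^{-10}\le\frac{88kf}n+3.2\,\ell f+\frac{8k\log n}m<5\cdot10^{-4}.$$
This contradiction proves (10).

**Step 5: Expectations.** The indicator of $\overline{\mathcal V}$ is feasible in the cleaning step. Hence $\|E_r\|\le2\|Z_r-Z_1\|_{(f)}$, and $E_r$ has at most $2f$ nonzero rows. By (3), the quantities $\zeta$ and $\sqrt f\|E_r\|$ have $L^2$ norm $\lesssim b$, where
$$b=\sigma\big(\sqrt{fd}+f\sqrt{\log(n/f)}\big).$$
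Since $\mathcal T$ is fixed before round 2, Lemma 1 gives $\|\xi\|_{L^2}\lesssim\sigma\sqrt{fkd}\,\log n+b$.

Lemma 3 gives $\|q\|_{L^2}\lesssim\sqrt n\,\tau_k+\sigma(\sqrt n+\sqrt d)$. If $k\le d$, then $k\gtrsim n/f$. For either definition of $\mu$, it follows that
$$\|q+\sqrt\mu\|_{L^2}\lesssim\sqrt{fn}\,\tau_k+\sigma(f+\sqrt{nd}).$$
Equations (7) and (10), Lemma 2 and the Cauchy–Schwarz inequality now give the claimed bound for $\bar x_w$. Finally, $w$ is fixed before round 3, so $\mathbb E\|s-\bar x_w\|\lesssim(\sigma\sqrt{nd}+b)/n$. ∎

**Remark 1.** The rule searches over exponentially many candidates and may suppress order $kf$ agents. Every test matrix nevertheless has norm at most $\sqrt f$, rather than $\sqrt{kf}$. This is why the union bound in Step 5 costs only a logarithmic factor.

### 3.3 Limits Imposed by Privacy

We now allow any finite number of adaptive rounds, with arbitrary finite strings as messages. Public coins and receiver feedback are treated as messages from a party without a state. Algorithm 1 belongs to this class after rounding to a fine grid. Rounding changes each $Z_r$ by at most $\sigma$ in norm, which preserves all the bounds above.

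**Theorem 3** (All protocols). *For every $\rho$-CGP protocol, there are identical normal states and a Byzantine behavior for which the error is*
$$\gtrsim\frac1{\sqrt\rho}\Big(\sqrt{\frac dn}+\frac fn\Big).$$

*Proof.* Let $p_i(\pi\mid x)$ be the product of the conditional probabilities of agent $i$'s messages along a transcript $\pi$, when its state is $x$. The transcript probability is the product of these factors and a factor independent of the states.

*The first term.* Let all agents be normal, and change their common state from $x$ to $x'$. The log-likelihood ratio is a sum of $n$ terms. The expectation of term $i$ is the Kullback–Leibler divergence caused by changing only agent $i$. By CGP with $\alpha\downarrow1$, the total divergence is at most $n\rho\|x-x'\|^2$.

Following Assouad's method, draw $x$ uniformly from $\{\pm\delta\}^d$, where $\delta=(8n\rho)^{-1/2}$. By Pinsker's inequality, neighboring vertices give transcript laws within total variation $1/2$. Each coordinate therefore has expected absolute error at least $\delta/2$. Hence $\mathbb E\|s-x\|\ge\delta\sqrt d/2$.

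*The second term.* We combine the two-point contamination argument [17] with a decomposition of interactive strategies, as in [24]. Put $\varepsilon=f/(4n)$, and take states $x^0,x^1$ at distance $\delta=\varepsilon\sqrt{2/\rho}$.

Fix an agent. Write $p^a(h)$ for its probability factor at a partial history $h$ under state $x^a$. Define $V$ by backward induction:

- At a complete history, $V(h)=\max\{p^0(h),p^1(h)\}$.
- Before the agent speaks, $V(h)$ is the sum of $V$ over its possible messages.
- Before the others speak, $V(h)$ is the supremum of $V$ over their possible messages.

Then $V(\emptyset)-1$ is the supremum, over deterministic behaviors of the others, of the total variation distance between the two transcript laws. CGP and Pinsker's inequality give $V(\emptyset)\le1+\varepsilon$.

Let $p^*$ be the strategy that sends $y$ at history $h$ with probability $V(hy)/V(h)$, acting arbitrarily when $V(h)=0$. By induction,
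$$p^*(h)\ge V(h)/V(\emptyset)\ge p^a(h)/(1+\varepsilon).$$
Thus $q^a=((1+\varepsilon)p^*-p^a)/\varepsilon$ is nonnegative. It equals $1$ at the empty history, sums consistently over the agent's messages, and is unchanged by others' messages. It is therefore a strategy.

In world $a$, give every normal agent state $x^a$. Make each agent Byzantine independently with probability $\varepsilon/(1+\varepsilon)$, using its strategy $q^a$. Both worlds have the same transcript law. In one of them, $\|s-x^a\|\ge\delta/2$ with probability at least $1/2$. By Markov's inequality, more than $f$ agents are Byzantine with probability at most $1/4$. Some fixed set of at most $f$ agents therefore causes expected error at least $\delta/8$. ∎

Call a protocol *Gaussian* if every normal agent sends only its state plus independent isotropic Gaussian noise, following a common fixed schedule of variances. Theorem 3 applies to such protocols as well, with integrals in place of sums. For them, heterogeneity does have a cost.

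**Theorem 4** (Gaussian messages). *If $n\ge df$, every Gaussian $\rho$-CGP protocol has worst-case error*
$$\gtrsim\frac1{\sqrt\rho}\Big(\sqrt{\frac dn}+\frac fn\sqrt{\log d}\Big).$$

*Proof.* By Theorem 3, it suffices to prove the second term for large $d$. The precision-weighted average of an agent's messages is a sufficient statistic, with variance at least $1/(2\rho)$ per coordinate. We may thus consider one message per agent and rescale its variance to $1$. Set
$$\varepsilon=\frac f{4n},\quad P=\frac{d\varepsilon}2,\quad\beta=\sqrt{\tfrac12\log d},\quad a=\frac\beta{2d},\quad b=\frac{Pa}{1-P}\le a .$$

Let $o_l$ have coordinate $l$ equal to $\beta$ and all other coordinates equal to $-a$. Let $\mu_0$ put mass $1-P$ on $b\mathbf 1$ and mass $P/d$ on each $o_l$. Every point in its support has coordinate sum at least $P\beta/2$. For $1\le j\le d$, obtain $\mu_j$ by conditioning $\mu_0$ to avoid $o_j$ and then setting coordinate $j$ to zero.

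Take densities and $L^2$ norms with respect to $N(0,I_d)$. State $x$ gives message density $e_x(y)=\exp(\langle x,y\rangle-\|x\|^2/2)$, and $\mathbb E\,e_xe_{x'}=e^{\langle x,x'\rangle}$. Put $G_0=e_{b\mathbf 1}$ and $G_1=\frac1d\sum_le_{o_l}$. Then
$$\|G_0-1\|_{L^2}^2=e^{db^2}-1,\qquad\|G_1-1\|_{L^2}^2\le e^{\beta^2+da^2}/d+e^{da^2}-1 .$$
Both quantities are $O(d^{-1/2})$.

Let $L_j$ be the message density when the state is drawn from $\mu_j$, so $L_0=(1-P)G_0+PG_1$. Put $M=\max_j|y_j|$. We use $(1-P)b=Pa$ and the inequality $e^{ty+t^2/2}\le1+ty+Ct^2e^{|y|}$, valid for $|t|\le1/2$. For $j\ge1$, they give
$$\begin{aligned}(1-\varepsilon/2)L_j&\le(1-P)G_0e^{-by_j+b^2/2}+PG_1e^{ay_j+a^2/2}\\&\le L_0+PaM|G_1-G_0|+CPa^2e^M(G_0+G_1).\end{aligned}$$
We have $\|M\|_{L^2}\lesssim\sqrt{\log d}$, $\|e^M\|_{L^2}\lesssim\sqrt d$ and $Pa=\varepsilon\beta/4$. By the Cauchy–Schwarz inequality, the last two terms have expectation $O(\varepsilon d^{-1/4}\log d)$. For large $d$, it follows that $\mathbb E\max_{0\le j\le d}L_j\le1+\varepsilon$.

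One probability density therefore dominates every $L_j/(1+\varepsilon)$. As in Theorem 3, we obtain $d+1$ worlds with the same transcript law, with normal states drawn from $\mu_j$ in world $j$. The probability of more than $f$ Byzantine agents is at most $p=(e/4)^f$.

Project the output onto the ball of radius $2\beta$. This ball contains all the states, so the error does not increase. If the worst-case error is $r$, the expected distance to $\operatorname{conv}(\operatorname{supp}\mu_j)$ is at most $r'=r+4\beta p$ for every $j$. Hence
$$\mathbb Es_j\le r'\quad(1\le j\le d),\qquad P\beta/2-\sum_j\mathbb Es_j\le\sqrt d\,r'.$$
These inequalities imply $r'\ge\varepsilon\beta/8$.

If $p\le\varepsilon/64$, then $r\ge\varepsilon\beta/16$, as required. Otherwise $f\lesssim\log n$, so $(f/n)\sqrt{\log d}\lesssim\sqrt{d/n}$ and Theorem 3 suffices. ∎

### 3.4 Optimal Trade-off between Privacy and Accuracy

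#### 3.4.1 Trade-off under $\rho$-CGP

Let $\mathcal E^*$ be the smallest worst-case error over arbitrary states. Theorems 1–4 and Remark 2 give the following picture.

| Condition | Order of $\sqrt\rho\,\mathcal E^*$ |
|---|---|
| $n\le(d+1)f$ | infinite |
| $n\ge216(d+1)f$ and $f\le d$ | $\sqrt{d/n}$, attained in polynomial time |
| $n\ge10^6(d+1)f$ | $\sqrt{d/n}+f/n$, within a factor $\log n$ |
| Gaussian protocols, $10^6(d+1)\log^2n\le n/f\le d^{O(1)}$ | $\sqrt{d/n}+(f/n)\sqrt{\log d}$ |

**Remark 2.** The first row is the classical simplex obstruction [4, 5, 7]. Divide the agents into $j=\lceil n/f\rceil\le d+1$ groups of size at most $f$. Place the groups at the vertices $\lambda e_1,\dots,\lambda e_j$ of a simplex embedded in $\mathbb R^d$, and let everyone follow the protocol. Any group could be Byzantine, and every output has average distance at least $\lambda/j$ from the facets. Since $\tau_1\le\lambda\sqrt{f/n}$, the error over states with $\tau_k\le\tau$ is at least $\frac12\tau\sqrt{f/n}$. On this class, Theorem 2 is therefore also optimal within $O(\log n)$ when $10^6f\le n\le(d+1)f$.

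#### 3.4.2 Consequences for Decentralized DML

Suppose the network is undirected and $(2f+1)$-connected, with $n>3f$. Deterministic Byzantine broadcast is then possible [25]. If each round is broadcast before the next begins, all normal agents hold the same messages. They reach **exact agreement** on an output satisfying Theorem 1 or 2.

The result also transfers to losses of the form
$$F_i(\omega)=F_0(\omega)+\langle\phi(\omega),x_i\rangle,$$
where $x_i$ is the average of an $L'$-Lipschitz feature map over agent $i$'s dataset. Examples include exponential families with Lipschitz statistics and nonconvex moment-matching models.

**Corollary 1** (Learning). *Suppose $F_0$ and $\phi$ are differentiable and the Jacobian of $\phi$ has norm at most $1$. Run Algorithm 1 with budget $\rho/L'^2$, and put $\hat F=F_0+\langle\phi,s\rangle$. Any amount of training on $\hat F$ is $\rho$-CGP in the dataset metric of [1], the largest distance between corresponding records. There are weights $\alpha_i\in[0,4/n]$ on the normal agents, summing to one, such that*
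$$\sup_\omega\Big\|\nabla\hat F(\omega)-\sum_i\alpha_i\nabla F_i(\omega)\Big\|\le\operatorname{dist}(s,\mathcal C).$$

*Proof.* The state $x_i$ is $L'$-Lipschitz in the dataset, and training is post-processing. Take the weights of the point of $\mathcal C$ nearest to $s$. ∎

For $F_i(\omega)=\frac12\|\omega\|^2-\langle\omega,x_i\rangle$, the smallest gradient norm of a mixture of normal losses equals the distance from $\omega$ to the normal hull. Theorem 3 therefore gives the corresponding lower bound for learning.

**Remark 3.** For general losses, an agent can use Algorithm 1 in each aggregation phase of [1]. The result is then close to a convex combination of its normal neighbors' *noise-free* updates. We do not claim a convergence theorem for that iteration.

## 4 CONCLUSIONS

Under the RVC resilience condition with a constant margin, arbitrary heterogeneous states can be aggregated privately almost as accurately as identical states. The optimal error is $(\sqrt{d/n}+f/n)/\sqrt\rho$ within a logarithmic factor, and Gaussian noise with a suitable aggregation rule attains it.

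Three questions remain open. Our constants are large and unoptimized, and we have not determined the rate just above $n=(d+1)f$. The refined rule takes exponential time, so the best efficient rate for $f\gg d$ is unknown. Finally, non-Gaussian protocols might avoid the factor $\sqrt{\log d}$.
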